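# Multiple Kernels for Multiple Tasks: An Elementary Proof of the Representer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Li, Hu and Jin introduced a multi-task learning method in which each task has its own kernel and related tasks are coupled by a square integral penalty. Their main result is a representer theorem: for a convex continuous loss, a solution exists, and each of its components is a finite kernel expansion plus a kernel integral. We prove this theorem in two paragraphs, using only the definition of a reproducing kernel Hilbert space, elementary convexity and linear algebra. The proof also gives uniqueness and identifies the function under the integral. One of its inequalities then yields a short proof of their convergence theorem. That proof removes the assumption of a differentiable loss and improves the rate from $n^{-1/4}$ to $n^{-1/2}$, which an example shows to be sharp.

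*Key words:* kernel methods, multi-task learning, representer theorem, convergence analysis

## 1. Introduction

This paper concerns the theory of kernel based multi-task learning when different tasks use different kernels. The models then lie in different Reproducing Kernel Hilbert Spaces (RKHSs). Wu, Li, Hu and Jin [15] proposed comparing them in the Square Integrable Space (SIS), by penalizing $\int (f_s-f_t)^2\,d\mu$ for similar tasks $s$ and $t$.

This penalty obstructs the usual proof of a representer theorem. That proof discards the component of a model that vanishes on the training points, but here doing so may increase the integral. The proof in [15] therefore takes a longer route. It obtains a solution by compactness, differentiates the objective in a basis of eigenfunctions, and appeals to a limiting argument for non-differentiable losses.

We use the functions vanishing on the training points as directions of variation. Along such a direction the loss is constant, so the objective is a quadratic polynomial, whatever the loss may be. At a solution its linear coefficient is zero. One step of linear algebra turns this fact into the representer formula.

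The paper has two contributions: (1) an elementary proof of the whole representer theorem of [15], including existence, and (2) a short proof of a stronger form of its convergence theorem. The second answers the question about non-differentiable losses in footnote 4 of [15].

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results and compares our proof with the alternatives. Section 5 gives the example, and Section 6 concludes. The two theorems are proved in Appendices A and B.

## 2. Related Work

The classical representer theorem is due to Kimeldorf and Wahba [6], and [12] gives the standard proof by orthogonal projection. Later work related to our problem falls into three groups.

The first group treats penalties defined by an integral. Belkin, Niyogi and Sindhwani [3] obtained a representation with an integral term for manifold regularization, using eigenfunction expansions. The proof in [15] works in the same way and uses one of their lemmas. The report [15] has conference and journal versions [16, 17]. Our theorem numbers and comparisons refer to the report; we have not examined the proofs in the later versions.

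The second group treats penalties supported on finitely many points. The papers [13, 14] absorb such a penalty into the inner product, and [8] applies orthogonal projection in a vector-valued RKHS. The third group uses convex analysis. In particular, De Vito et al. [5] handle non-differentiable losses through subgradients. Section 4.4 discusses how these methods can be adapted to the present problem.

The devices we use are classical, and our contribution is to show that they suffice here. The existence argument is the textbook proof of the nearest point theorem [10, Theorem 4.10]. Holding the values at the data fixed is an idea from spline theory; see Argyriou, Micchelli and Pontil [1], who also differentiate a regularizer along directions that preserve these values. The linear algebra step is the usual lemma behind Lagrange multipliers [11, Lemma 3.9]. For convergence, we add two strong convexity inequalities, as in the stability analysis of [4], and estimate an empirical operator in Hilbert–Schmidt norm, as in [9].

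## 3. Premise

### 3.1. Notations

The setting is that of [15]. The input space $\mathcal X\subset\mathbb R^d$ is compact and carries a finite Borel measure $\mu$. There are $T$ tasks, with common inputs $x_1,\dots,x_n\in\mathcal X$ and labels $y_{ti}\in\{+1,-1\}$. A model $f_t$ incurs the real-valued loss $L(x_i,y_{ti},f_t(x_i))$ on the $i$-th instance; [15] abbreviates this as $L(x_i,y_{ti},f_t)$. The regularization parameters are $\gamma_1>0$ and $\gamma_2\ge0$.

The similarity of tasks $s$ and $t$ is $\delta(s,t)\in[0,1]$. The objective of [15] depends only on $\delta(s,t)+\delta(t,s)$, so we take $\delta$ to be symmetric without loss of generality.

### 3.2. RKHS and Square Integrable Space

Task $t$ has a continuous positive semidefinite kernel $\kappa_t$ with RKHS $\mathcal H_t$ [2]. That is, $\mathcal H_t$ is a Hilbert space of functions on $\mathcal X$ which contains every $\kappa_t(\cdot,x)$ and in which $h(x)=\langle h,\kappa_t(\cdot,x)\rangle_{\kappa_t}$. With $B=\max_{t,x}\kappa_t(x,x)$, the Cauchy–Schwarz inequality gives

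$$\sup_{x\in\mathcal X}|h(x)|\le\sqrt B\,\|h\|_{\kappa_t}.\tag{1}$$

The map $x\mapsto\kappa_t(\cdot,x)$ is continuous, because

$$\|\kappa_t(\cdot,x)-\kappa_t(\cdot,x')\|_{\kappa_t}^2=\kappa_t(x,x)-2\kappa_t(x,x')+\kappa_t(x',x').$$

Hence every $h\in\mathcal H_t$ is continuous and belongs to the SIS $\mathcal L^2(\mathcal X,\mu)$. We write $\mathcal H=\mathcal H_1\times\dots\times\mathcal H_T$ for the Hilbert space with norm $\|f\|^2=\sum_t\|f_t\|_{\kappa_t}^2$.

## 4. Our Approach

### 4.1. Ideal Solution

The learning problem of [15] is to minimize over $f\in\mathcal H$ the objective

$$J_\mu(f)=\frac1n\sum_{t=1}^T\sum_{i=1}^nL(x_i,y_{ti},f_t(x_i))+\gamma_1\|f\|^2+\gamma_2\sum_{s<t}\delta(s,t)\int(f_s-f_t)^2\,d\mu.\tag{2}$$

**Theorem 4.1 (Representer Theorem).** *Let $L$ be convex and continuous in its third argument. Then $J_\mu$ has a unique minimizer $f^\star$. There are real numbers $\alpha_{ti}$ such that, for every task $t$ and every $x\in\mathcal X$,*

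$$f_t^\star(x)=\sum_{i=1}^n\alpha_{ti}\kappa_t(x_i,x)+\int\theta_t(y)\kappa_t(y,x)\,\mu(dy),\tag{3}$$

*where $\theta_t\in\mathcal L^2(\mathcal X,\mu)$ is the continuous function*

$$\theta_t=\frac{\gamma_2}{\gamma_1}\sum_{s=1}^T\delta(s,t)(f_s^\star-f_t^\star).\tag{4}$$

This is Theorem 4.1 of [15], with uniqueness and formula (4) added to the statement. Appendix A contains the proof. When $\mu$ is the marginal distribution $P$ of the inputs, $f^\star$ is called the ideal solution.

### 4.2. Practical Solution

Since $P$ is unknown, [15] replaces it by the empirical distribution $\hat P$ of $x_1,\dots,x_n$. The minimizer $\hat f$ of $J_{\hat P}$ is called the practical solution. For $\mu=\hat P$ the integral in (3) is a finite sum, so $\hat f_t$ is a linear combination of $\kappa_t(x_1,\cdot),\dots,\kappa_t(x_n,\cdot)$.

### 4.3. Convergence of Practical Solution

Let $f^\star$ and $\hat f$ be the ideal and practical solutions for the same training data. Define

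$$D_t=\sup_{x\in\mathcal X}|f_t^\star(x)-\hat f_t(x)|,\qquad W=\sum_{s<t}\delta(s,t),$$

$$M=\max_{x\in\mathcal X,\ y,z\in\{\pm1\}}|L(x,y,z)-L(x,y,0)|.$$

**Theorem 4.2 (Convergence Theorem).** *Let $L$ be continuous, and convex in its third argument. Let $x_1,\dots,x_n$ be independent with distribution $P$, and let $0<\eta<1$. With probability at least $1-\eta$, for all tasks $t$ and all choices of the labels,*

$$D_t\le\frac{4\gamma_2MWB^2\sqrt T}{\gamma_1^2}\cdot\frac{1+\sqrt{2\ln(1/\eta)}}{\sqrt n}.$$

Theorem 4.5 of [15] gives $D_t=O(n^{-1/4})$ and requires $L$ to be differentiable, which excludes the hinge loss. Its proof uses Rademacher complexities and a second order Taylor expansion. The proof in Appendix B needs neither. The rate improves because we bound $\|\hat f-f^\star\|^2$ by a sampling error times $\|\hat f-f^\star\|$, so that one factor cancels. By (4), the functions $\theta_t$ of the two solutions also differ uniformly by $O(n^{-1/2})$.

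### 4.4. Relation with Existing Approaches

We know of three other routes to Theorem 4.1. The first is the proof in [15]. The other two are adaptations of methods that were published for related problems.

| Route | Existence | Form of the solution |
|---|---|---|
| Eigenfunctions [3, 15] | Ascoli's theorem, and closedness of RKHS balls in the uniform norm | Mercer expansion, range of the integral operator, smoothing of the loss |
| Convex analysis, after [5] | Weak compactness and weak lower semicontinuity | Sum and chain rules for subgradients |
| New inner product, after [13, 14] | Equivalence of norms, Riesz representation, projection, compactness in finite dimension | Identification of the new representers in terms of the $\kappa_t$ |
| This paper | Parallelogram law | Linear coefficient of a quadratic, and linear algebra |

The third route is the shortest of the alternatives. For a general $\mu$, it obtains the new representers from the Riesz theorem, or by inverting an operator. The standard proof of the Riesz theorem consists of a Cauchy minimizing sequence and a first variation. We apply these two steps directly to $J_\mu$, which makes the second inner product, its representers, the projection and the compactness argument unnecessary. Our whole proof is thus about the size of one theorem quoted by that route.

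## 5. Artificial Example

The rate in Theorem 4.2 cannot be improved. Take $\mathcal X=\{0,1\}$ with $P$ uniform, $T=2$, $\kappa_1(x,x')=\kappa_2(x,x')=xx'$, and $\gamma_1=\gamma_2=\delta(1,2)=1$. Use the hinge loss $L(x,y,z)=(1-yz)_+$, with labels $y_{1i}=1$ and $y_{2i}=-1$.

Write $f_1(x)=ax$ and $f_2(x)=-bx$, and put $p=\hat P(\{1\})$ and $q=\mu(\{1\})$. Then

$$J_\mu=2(1-p)+p\,[(1-a)_++(1-b)_+]+a^2+b^2+q(a+b)^2.$$

This convex function has zero gradient at $a=b=p/(2+4q)<1$, so that point is its minimizer. The ideal solution has $q=1/2$ and the practical solution has $q=p$. Therefore

$$D_1=D_2=\left|\frac p4-\frac p{2+4p}\right|=\frac{p}{2+4p}\left|p-\frac12\right|.$$

By the central limit theorem, $\sqrt n\,D_t$ converges in distribution to $|Z|/16$, where $Z$ is standard normal.

## 6. Conclusion

We have derived the representer theorem of Wu, Li, Hu and Jin from the parallelogram law and a variation that leaves the loss unchanged. The inequality that gives existence also shows that the practical solution approaches the ideal one at the sharp rate $n^{-1/2}$, for every convex continuous loss. We have not tried to optimize the dependence of this bound on $T$ and $\gamma_1$.

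## Appendix A. Proof of Theorem 4.1 (Representer Theorem)

*Existence and uniqueness.* A convex function on $\mathbb R$ lies above an affine function. So (1) gives $J_\mu(f)\ge\gamma_1\|f\|^2-c(1+\|f\|)$ for some constant $c$, and $m=\inf J_\mu$ is finite. The first and third terms of (2) are convex. Applying the parallelogram law to the second term, we get, for all $f,g\in\mathcal H$,

$$\frac{\gamma_1}2\|f-g\|^2\le J_\mu(f)+J_\mu(g)-2J_\mu\Big(\frac{f+g}2\Big)\le J_\mu(f)+J_\mu(g)-2m.\tag{5}$$

Hence a minimizing sequence is Cauchy. Since $J_\mu$ is continuous by (1), the limit $f^\star$ is a minimizer, and by (5) it is the only one.

*Form of the solution.* Fix $t$, define $\theta_t$ by (4), and consider the linear functional

$$\varphi(h)=\langle f_t^\star,h\rangle_{\kappa_t}-\int\theta_t\,h\,d\mu,\qquad h\in\mathcal H_t.$$

Suppose that $h(x_1)=\dots=h(x_n)=0$. Replacing $f^\star_t$ by $f^\star_t+\varepsilon h$ leaves the loss unchanged, so it changes $J_\mu$ by

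$$2\varepsilon\gamma_1\langle f_t^\star,h\rangle_{\kappa_t}+2\varepsilon\gamma_2\sum_{s}\delta(s,t)\int(f_t^\star-f_s^\star)h\,d\mu+O(\varepsilon^2)=2\varepsilon\gamma_1\varphi(h)+O(\varepsilon^2).$$

This change is nonnegative for both signs of $\varepsilon$, so $\varphi(h)=0$. Consequently, for arbitrary $h\in\mathcal H_t$, the rule $(h(x_1),\dots,h(x_n))\mapsto\varphi(h)$ is a well-defined linear function on a subspace of $\mathbb R^n$. Extending it to $\mathbb R^n$ gives numbers $\alpha_{ti}$ with

$$\varphi(h)=\sum_{i=1}^n\alpha_{ti}h(x_i)\qquad\text{for all }h\in\mathcal H_t.$$

For $h=\kappa_t(\cdot,x)$, this identity is (3). ∎

## Appendix B. Proof of Theorem 4.2 (Convergence Theorem)

We use McDiarmid's inequality [7] in the following form. Let $F$ be a measurable function of $n$ independent random variables, and suppose that changing any one variable changes $F$ by at most $c$. Then $F\le\mathbb EF+c\sqrt{n\ln(1/\eta)/2}$ with probability at least $1-\eta$.

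*Size of the solutions.* A supporting line of $L(x,y,\cdot)$ at $0$ has slope between $L(x,y,0)-L(x,y,-1)$ and $L(x,y,1)-L(x,y,0)$. Thus $L(x,y,z)\ge L(x,y,0)-M|z|$. If $f$ minimizes $J_\mu$, then (1) and $\sum_t\|f_t\|_{\kappa_t}\le\sqrt T\|f\|$ give

$$0\ge J_\mu(f)-J_\mu(0)\ge\gamma_1\|f\|^2-M\sqrt{TB}\,\|f\|.$$

So both $f^\star$ and $\hat f$ have norm at most $R=M\sqrt{TB}/\gamma_1$.

*Comparison of the solutions.* For $s<t$, let $u_{st}(x)\in\mathcal H$ have $s$-th component $\kappa_s(\cdot,x)$, $t$-th component $-\kappa_t(\cdot,x)$, and all other components zero. Then $\langle f,u_{st}(x)\rangle=f_s(x)-f_t(x)$ and $\|u_{st}(x)\|^2\le2B$. Define the self-adjoint operator

$$A_xf=\sum_{s<t}\delta(s,t)\,\langle f,u_{st}(x)\rangle\,u_{st}(x).$$

In the Hilbert–Schmidt norm, $A_x$ depends continuously on $x$ and satisfies $\|A_x\|_{\rm HS}\le2BW$. Put

$$G=\int A_x\,P(dx)-\frac1n\sum_{i=1}^nA_{x_i},\qquad\text{so that}\qquad J_P(f)-J_{\hat P}(f)=\gamma_2\langle Gf,f\rangle.$$

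Apply (5) to the pair $\hat f,f^\star$, once with $\mu=P$ and once with $\mu=\hat P$, and add the results:

$$\begin{aligned}\gamma_1\|\hat f-f^\star\|^2&\le J_P(\hat f)-J_P(f^\star)+J_{\hat P}(f^\star)-J_{\hat P}(\hat f)\\&=\gamma_2\langle G(\hat f-f^\star),\hat f+f^\star\rangle\\&\le2\gamma_2R\,\|G\|_{\rm HS}\,\|\hat f-f^\star\|.\end{aligned}$$

Together with (1), this gives

$$D_t\le\frac{2\gamma_2R\sqrt B}{\gamma_1}\,\|G\|_{\rm HS}\qquad\text{for every }t.\tag{6}$$

*Sampling error.* The operator $G$ does not depend on the labels. It is an average of $n$ independent centered random elements of the Hilbert space of Hilbert–Schmidt operators. The cross terms in its squared norm have mean zero, so

$$\mathbb E\|G\|_{\rm HS}^2\le\frac1n\,\mathbb E\|A_{x_1}\|_{\rm HS}^2\le\frac{(2BW)^2}n,$$

and hence $\mathbb E\|G\|_{\rm HS}\le 2BW/\sqrt n$. Changing one $x_i$ changes $\|G\|_{\rm HS}$ by at most $4BW/n$. By McDiarmid's inequality, with probability at least $1-\eta$,

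$$\|G\|_{\rm HS}\le\frac{2BW}{\sqrt n}\Big(1+\sqrt{2\ln(1/\eta)}\Big).$$

Substituting this bound and the value of $R$ into (6) proves the theorem. ∎
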